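# RATES, CONSTANTS AND UNDECIDABILITY OF ORDER REDUCTION FOR BOX CONSTRAINED SINGULARLY PERTURBED LINEAR-QUADRATIC PROBLEMS WITH ONE NEGATIVE EIGENVALUE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the error $V(\epsilon)-\bar V$ made when a singularly perturbed optimal control (SPOC) problem is replaced by its reduced problem. The dynamics are linear with constant coefficients and a stable fast part, the controls lie in a box, and the cost is quadratic. For a convex cost, strictly convex or not, we prove $|V(\epsilon)-\bar V|\le C\epsilon$ with a constant that can be computed from the data. We then allow the Hessian of the running cost, taken jointly in states and controls, one negative eigenvalue. With one fast variable and real initial states, every order of convergence in $(2/3,1)$ occurs. With rational data, the orders in this interval that occur are exactly the limit computable numbers, and the best constants $C$ that occur are exactly the non-negative lower semicomputable numbers. In particular, there is a problem with $V(\epsilon)=\bar V-C\epsilon+o(\epsilon)$ for which no algorithm certifies first order lower bounds that approach the true one. Finally, it is undecidable whether $V(\epsilon)\to\bar V$, and, given that it does, it is $\Sigma^0_2$-complete to decide whether the error is $O(\epsilon)$.

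## 1. Introduction.

The usual way to simplify a SPOC problem is to set the small parameter to zero and solve the resulting reduced problem. If $V(\epsilon)$ and $\bar V$ are the two optimal values, this is justified when

$$\lim_{\epsilon\to0}V(\epsilon)=\bar V. \tag{1}$$

In an application one also needs the order of the error and a constant, ideally in the form

$$|V(\epsilon)-\bar V|\le C\epsilon\qquad\text{for all }\epsilon\in(0,1]. \tag{2}$$

Howe and Parpas [10] pass from (1) to a bound of this kind for strictly convex, box constrained, linear-quadratic problems whose fast part is weakly controlled. They take the upper bound from a feasible control and the lower bound, which they identify as the difficult one, from a dual problem. Bounds of higher order for unconstrained problems appear in [11]. We ask how far such a programme can go. Can one decide whether (1) holds, describe the possible orders of the error, and determine the constant?

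Order reduction for convex problems is classical [4]. For nonlinear problems, rates are available when the reduced solution is sufficiently regular [16], and a relaxed form of (1) holds when there is one fast variable [1]. In general (1) fails, because rapidly oscillating controls may do better than steady ones [5]. This happens already for the fast system $\epsilon\dot y=-y+u$ [6].

We show that the programme works for all convex linear-quadratic problems with constant coefficients, and that a single negative eigenvalue changes the answer to all three questions. The obstruction lies in the limit $\epsilon\to0$, since $\bar V$ and each individual $V(\epsilon)$ can be computed to any accuracy.

Many control problems are known to be undecidable [3], including the stability of linear model predictive control [12], whereas optimal ergodic averages are computable under general conditions [7]. To our knowledge, no such analysis exists for order reduction or its error bounds. Our characterisations are modelled on that of Hochman and Meyerovitch for entropies [8].

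The proofs adapt four known ideas. Discrete choices are encoded with one negative eigenvalue, as Pardalos and Vavasis did for static programs [15]. An infinite computation is compressed into finite time, as in [2]. Switching costs are balanced against small oscillations, as in Müller's $\epsilon^{2/3}$ law [14]. A quantity is protected from slow drift by a flat function of Whitney's type [18]. The main difficulty is that the computation can be enforced only by a finite quadratic penalty. We must therefore bound the gain from every violation, over arbitrarily long fast time and without losing the exact constant.

**1.1. Formulation of the primal problem.** For $\epsilon\in(0,1]$, let $V(\epsilon)$ be the infimum, over measurable controls, in the problem

$$(\mathbf P)\qquad\begin{cases}\text{minimise}& J_\epsilon(u)=\displaystyle\int_0^1\ell(x,y,u)\,dt+g(x(1)),\\ \text{subject to}& \dot x=A_{11}x+A_{12}y+B_1u,\quad x(0)=x_0,\\ &\epsilon\dot y=A_{21}x+A_{22}y+B_2u,\quad y(0)=y_0,\\ &u(t)\in U.\end{cases}$$

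The slow variable $x$ may be absent. We assume that

(a) the matrices are constant, $A_{22}+A_{22}^T$ is negative definite, and $U$ is a compact box;

(b) $\ell$ and $g$ are polynomials of degree at most two, and $g$ is convex.

By (a) and Gronwall's lemma, trajectories are bounded uniformly in $u$ and $\epsilon$. The *index* of $\mathbf P$ is the number of negative eigenvalues of the Hessian of $\ell$. The problem is *rational* if all its data are rational.

Remark 1. *Unlike in [10], the control acts on the fast equation at full strength, and $\ell$ may contain mixed and linear terms. In our constructions $g=0$, $A_{22}=-I$, and the negative direction lies in the control variables.*

## 2. Statement of main results.

**2.1. Formulation of the reduced problem.** Put $Y(x,u)=-A_{22}^{-1}(A_{21}x+B_2u)$. The reduced problem $\bar{\mathbf P}$ is obtained by replacing the fast equation and its initial condition with $y=Y(x,u)$. We write its dynamics as $\dot x=\bar Ax+\bar Bu$, its cost as $J_0$ and its value as $\bar V$.

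A real number is *limit computable* if it is the limit of a computable sequence of rationals. It is *lower semicomputable* if the sequence can be taken non-decreasing. Such numbers need not be computable. A property is $\Sigma_2^0$ if it has the form $\exists j\,\forall k\,R(j,k)$ with $R$ decidable. A $\Sigma^0_2$-complete property cannot be decided even with an oracle for the halting problem [17].

Remark 2. *For a rational problem, $\bar V$ and $V(\epsilon)$, with $\epsilon$ rational, are uniformly computable. Indeed, take a mesh of width $1/k$. By Carathéodory's theorem, on each mesh interval a control can be replaced by one with $k$ equal steps and values in a $1/k$-net of $U$, while the means of $u$ and $uu^T$ change by $O(1/k)$. The cost changes by $O(1/k)$, with a computable constant depending on $\epsilon$. Also, $V$ is continuous on $(0,1]$.*

**2.2. Main results.** We write $f\asymp\varphi$ if $f/\varphi$ lies between two positive constants for all small $\epsilon$.

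THEOREM 1. *Every problem of index zero satisfies (2). For a rational problem, a valid constant $C$ can be computed from the data.*

The next two theorems describe the orders and constants that occur at index one.

THEOREM 2. *(a) Let $2/3<\gamma_-<\gamma_+<1$. There is a problem of index at most one, with one fast variable and with rational data apart from the initial state, that has the following property. If $\varphi:(0,1]\to(0,\infty)$ is such that $\epsilon^{-\gamma_-}\varphi(\epsilon)$ is non-decreasing and $\epsilon^{-\gamma_+}\varphi(\epsilon)$ is non-increasing, then for some initial state*

$$V(\epsilon)-\bar V\asymp\varphi(\epsilon).$$

*(b) Let $\gamma\in(2/3,1)$. A rational problem with $|V(\epsilon)-\bar V|=\epsilon^{\gamma+o(1)}$ exists if and only if $\gamma$ is limit computable. It can then be chosen with index at most one and one fast variable.*

THEOREM 3. *A number $C\ge0$ is the least constant in (2) for some rational problem if and only if it is lower semicomputable. The problem can then be chosen with index at most one, with no slow variable, and with*

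$$V(\epsilon)=\bar V-C\epsilon+o(\epsilon). \tag{3}$$

Theorem 3 limits every method of producing lower bounds. Suppose that $C$ in (3) is not computable, and that an algorithm lists rationals $C'$ such that $V(\epsilon)\ge\bar V-C'\epsilon$ for small $\epsilon$. The infimum of the list is then strictly larger than $C$, since otherwise $C$ could be approximated from both sides.

THEOREM 4. *Consider rational problems of index at most one.*

*(a) It is undecidable whether (1) holds.*

*(b) It is $\Sigma_2^0$-complete to decide whether (2) holds for some $C$, even among problems that have one fast variable and satisfy (1).*

*(c) No algorithm returns a valid constant for every problem that satisfies (2), even if it may behave arbitrarily on the other problems.*

Section 3 develops the simulation on which Theorems 2–4 rest, and Section 4 contains the proofs of the theorems. The running cost is constructed in Section 5, and Section 6 gives two examples.

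## 3. Simulation of counter machines by trajectories of small cost.

We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm. The letters $c,C$ denote positive constants that may change from line to line.

**3.1. Rules.** Let $z$ be a vector of states and some of their derivatives. In each application, $z$ is a linear function of the states and controls, and every trajectory keeps it in a fixed rational box $\mathcal B$. A *rule* is a statement

$$\text{if }p(z)>0,\text{ then }z\in\mathcal Y,$$

where $p$ is continuous and piecewise affine with rational coefficients, and $\mathcal Y\ne\emptyset$ is a finite union of closed rational polyhedra. Conjunctions and disjunctions of strict inequalities are expressed by minima and maxima, and an unconditional rule has $p=1$. We call $p(z)$ the *margin*.

Given finitely many rules, the set $Z$ of points of $\mathcal B$ that obey them all is a finite union of rational polytopes. Put $d(z)=\operatorname{dist}(z,Z)$. If $p(z)$ exceeds $d(z)$ times the Lipschitz constant of $p$, then a nearest point of $Z$ satisfies the premise and so lies in $\mathcal Y$. In any case $\operatorname{dist}(z,\mathcal Y)$ is bounded on $\mathcal B$. Hence

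$$p(z)>Cd(z)\ \Longrightarrow\ \operatorname{dist}(z,\mathcal Y)\le d(z), \tag{4}$$

$$p(z)\ge p_0\in(0,1]\ \Longrightarrow\ \operatorname{dist}(z,\mathcal Y)\le Cd(z)/p_0. \tag{5}$$

Rules are turned into a cost by the next proposition, which is proved in Section 5. The additional controls $u'$ do not enter the dynamics.

PROPOSITION 5. *Let $Z_0\subset Z$ be a non-empty rational polytope, let $h$ be a coordinate of $z$ or the zero function, and let $K\in\mathbb N$. One can compute a rational box $U'$ and a rational quadratic $\ell(z,u')$, whose Hessian has at most one negative eigenvalue, such that for $z\in\mathcal B$:*

*(a) $\ell(z,u')\ge Kd(z)^2-2h^2$ for all $u'\in U'$;*

*(b) if $h=0$, some $u'\in U'$ gives $\ell(z,u')\le Cd(z)^2$;*

*(c) if $z\in Z_0$ and $h\ge0$, some $u'\in U'$ gives $\ell(z,u')=-2h^2$.*

*The choices in (b) and (c) are Borel functions of $z$.*

**3.2. Generators and registers.** A *generator* has a vector $\nu$ of non-negative integer counters, with initial value $\nu_0$, and finitely many instructions. Instruction $i$ consists of

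- a guard, which is a conjunction of tests "counter $=0$" and "counter $\ge1$";
- an update $\nu\mapsto D_i\nu+e_i$, where $D_i$ is diagonal with entries in $\{0,1,2\}$ and $e_i$ has entries in $\{-1,0,1\}$;
- an output vector $o_i$ with entries in $\{-1,0,1\}$;
- a bit $b_i\in\{0,1\}$ and a rational multiplier $\mu_i\in(0,1/4)$.

A *run* is a sequence $i_1,i_2,\dots$ in which each guard holds when its instruction is applied. We require that every finite run can be extended. The *output* of an infinite run is $\sum_{n\ge1}4^{-n}o_{i_n}$, and $\mathcal K$ is the compact set of all outputs. Finite control can be kept in counters with values $0$ and $1$. A generator can therefore run several counter machines in parallel, and so any algorithm [13].

A *register* is a block $P=(\alpha,\beta,s,m,\rho,\lambda,\theta)$ of state variables. For a vector $w$ and a run with successive counter vectors $\nu_n$, set $\alpha_n=2^{-n-2}$, $\theta_n=\mu_{i_1}\cdots\mu_{i_n}$ and

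$$P_n=\Big(\alpha_n,\ 3\alpha_n,\ 4^{-n},\ 4^{-n}\nu_n,\ \rho_n,\ 4^{-n}b_{i_n},\ \theta_n\Big),\qquad \rho_n=w-\sum_{j=1}^n4^{-j}o_{i_j}.$$

Here $b_{i_0}=0$ and $\theta_0=1$, so $P_0=P_0(w)$ is an affine function of $w$. We have $P_{n+1}=T_{i_{n+1}}P_n$, where

$$T_iP=\Big(\frac\alpha2,\ \frac\beta2,\ \frac s4,\ \frac{D_im+se_i}4,\ \rho-\frac{s\,o_i}4,\ \frac{b_is}4,\ \mu_i\theta\Big).$$

Each $T_i$ is linear with norm at most $5/4$. Write $P\to P'$ if, for some $i$, we have $P'=T_iP$ and $|\rho'|\le s'$, and the guard of $i$ holds in the scaled form $m_j=0$ or $m_j\ge s$.

We use a scalar state $r$ and two registers $P^0,P^1$. For $(P,P')=(P^0,P^1)$ and $(P^1,P^0)$ we impose the rules

(R1) if $\alpha<r<\beta$, then $\dot P=0$;

(R2) if $\alpha<r<\beta/2$, then $P\to P'$.

If $w$ is the output of an infinite run, these rules can be obeyed exactly while $r$ decreases to zero. The registers start at $P_0$ and $P_1$, and register $n\bmod2$ holds $P_n$ while $\alpha_n\le r\le3\alpha_n$. As $r$ falls from $\alpha_n$ to $3\alpha_{n+2}=\frac34\alpha_n$, this register moves to $P_{n+2}$. The coordinate $\beta$ moves linearly during the first half of the interval, and the other coordinates during the second. We have $r\le\alpha$ in the first half and $r\ge\beta$ in the second, so neither premise holds. For $r\le0$ both registers vanish.

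Since $|P_n|\le C2^{-n}$, the registers are Lipschitz functions of $r$, with a constant depending only on the generator. We call this the *ideal schedule*. The next lemma is a quantitative converse.

LEMMA 6. *Consider a trajectory on an interval $I$ starting at $t_0$. Let $r_*$ be a $C^1$ function with $-2\le\dot r_*<0$ that decreases on $I$ from a value in $[0.55,0.7]$ to $0$. Suppose that $|w|\le C_0$ and*

$$\int_Id\,dt\le C_0\delta,\qquad \sup_I|r-r_*|\le C_0\delta,\qquad |P^0(t_0)-P_0(w)|\le C_0\delta .$$

*There are $c,C$, independent of the trajectory and of $\delta$, such that the following holds. If $N\ge1$ and $8^N\delta\le c$, there is a run of length $N$ with $|\rho_N|\le2\cdot4^{-N}$ and*

$$|P^{n\bmod2}(t)-P_n|\le C2^n\delta\quad\text{whenever }n<N\text{ and }1.1\alpha_n\le r_*(t)\le2.2\alpha_n. \tag{6}$$

*Moreover,*

$$\operatorname{dist}(w,\mathcal K)\le C\delta^{2/3}. \tag{7}$$

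*The same holds if (R1) and (R2) have a further premise whose margin on $I$ is at least $1/2$.*

*Proof.* We construct the run together with times $t_n$ such that

$$2.2\alpha_n\le r_*(t_n)\le2.8\alpha_n,\qquad |P^{n\bmod 2}(t_n)-P_n|\le A2^n\delta. \tag{8}$$

The constant $A\ge C_0$ is chosen below, and $c$ is chosen after it. The case $n=0$ is given. Assume (8) for some $n<N$, and let $P$ be register $n\bmod 2$ and $P'$ the other one.

For small $c$ we have $|r-r_*|\le\alpha_n/40$. As long as $r_*\ge1.1\alpha_n$ and $|P-P_n|\le\alpha_n/40$ after time $t_n$, the margin of (R1) is at least $\alpha_n/20$. Then (5) gives $|\dot P|\le C2^nd$, so

$$|P-P_n|\le(A+C_1)2^n\delta$$

with $C_1$ independent of $A$. For small $c$ this is less than $\alpha_n/40$. By continuity the estimate persists until $r_*=1.1\alpha_n$, which proves (6).

The time interval on which $1.1\alpha_n\le r_*\le1.4\alpha_n$ has length at least $0.15\alpha_n$. It therefore contains a time $t_{n+1}$ at which $d\le C_22^n\delta$, with $C_2$ independent of $A$. At that time the margin of (R2) is at least $\alpha_n/20$. By (4), the pair $(P,P')$ is within $C_22^n\delta$ of a pair $\hat P\to\hat P'=T_i\hat P$. For small $c$,

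$$|\hat P-P_n|\le(A+C_1+C_2)2^n\delta\le4^{-n}/10 .$$

The counters are integers and $\hat P$ satisfies the scaled guard of $i$, so $\nu_n$ satisfies the guard itself. Put $i_{n+1}=i$. Then $|\hat P'-P_{n+1}|\le4^{-n}/8$, and $|\hat\rho'|\le\hat s'$ yields $|\rho_{n+1}|\le2\cdot4^{-n-1}$. Finally, (8) holds for $n+1$ provided that

$$\tfrac54(A+C_1+C_2)+C_2\le2A,$$

which is true for large $A$.

Extending the run gives $\operatorname{dist}(w,\mathcal K)\le3\cdot4^{-N}$. To obtain (7), take the largest admissible $N$, or let $N\to\infty$ if $\delta=0$. If no $N$ is admissible, (7) is trivial. ∎

## 4. Proofs of main theorems.

**4.1. Proof of Theorem 1.** We may assume $\epsilon\le1/4$. For a control $u$, let $z_\epsilon[u]=(x_\epsilon,y_\epsilon,u)$ be its trajectory in $\mathbf P$, let $z_0[u]$ be its trajectory in $\bar{\mathbf P}$, and put $\Delta=z_\epsilon[u]-z_0[u]$. The fast equation reads $y_\epsilon=Y(x_\epsilon,u)+\epsilon A_{22}^{-1}\dot y_\epsilon$. Hence $x_\epsilon-\epsilon A_{12}A_{22}^{-1}y_\epsilon$ solves the reduced equation up to $O(\epsilon)$. It follows that the slow component of $\Delta$ is $O(\epsilon)$ and that

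$$\sup_t\Big\|\int_0^t\Delta\Big\|\le C\epsilon. \tag{9}$$

If $u$ has Lipschitz constant $O(\epsilon^{-1/2})$, the equation for $y_\epsilon-Y(x_\epsilon,u)$ also gives $\|\Delta(t)\|\le C(e^{-ct/\epsilon}+\sqrt\epsilon)$. In that case

$$\int_0^1\|\Delta\|^2\le C\epsilon. \tag{10}$$

By convexity, $\bar{\mathbf P}$ has an optimal control $\bar u$. Let $\bar x$ be its state, put $\bar z=z_0[\bar u]$, and let $\bar\ell(x,u)=\ell(x,Y(x,u),u)$. Define

$$\dot p=-\bar A^Tp-\nabla_x\bar\ell,\qquad p(1)=\nabla g(\bar x(1)),\qquad \phi=\nabla_u\bar\ell+\bar B^Tp.$$

Optimality gives $e(t,s):=\phi(t)\cdot(\bar u(s)-\bar u(t))\ge0$ for almost every $t$. Let $M\succeq0$ be the Hessian of $\ell$, and let $D$ denote the increment from $t$ to $t+\sigma$. Direct differentiation gives

$$-\frac d{dt}(Dp\cdot D\bar x)=e(t,t+\sigma)+e(t+\sigma,t)+\|M^{1/2}D\bar z\|^2 .$$

Since $p$ and $\bar x$ are Lipschitz,

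$$\int_0^{1-\sigma}\Big(e(t,t+\sigma)+e(t+\sigma,t)+\|M^{1/2}D\bar z\|^2\Big)dt\le C\sigma^2. \tag{11}$$

Thus $f=\nabla\ell(\bar z)$ is bounded in $W^{1,2}$. Integration by parts and (9) give $|\int f\cdot\Delta|\le C\epsilon$ for every control. Linearising $\ell$ and $g$ along $\bar z$, we obtain the lower bound

$$J_\epsilon(u)\ge\bar V+\int_0^1\phi\cdot(u-\bar u)+\int_0^1f\cdot\Delta-C\epsilon\ge\bar V-C\epsilon .$$

For the upper bound, put $a=\sqrt\epsilon$ and let $u(t)$ be the mean of $\bar u$ over $[(1-a)t,(1-a)t+a]$. This control is admissible and (10) applies to it. The primitive of $u-\bar u$ is $O(a)$, so $z_0[u](t)$ differs by $O(a)$ from the mean of $\bar z$ over the same interval. By (11) and Jensen's inequality,

$$\int_0^1\phi\cdot(u-\bar u)\le Ca^2,\qquad\int_0^1\|M^{1/2}(z_0[u]-\bar z)\|^2\le Ca^2 .$$

Expanding the quadratic functional $J_0$ about $\bar u$ gives $J_0(u)\le\bar V+C\epsilon$. Finally,

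$$J_\epsilon(u)-J_0(u)=\int_0^1\Big(f+M(z_0[u]-\bar z)+\tfrac12M\Delta\Big)\cdot\Delta\,dt+O(\epsilon)=O(\epsilon).$$

Every constant comes from bounds on the data and on the largest eigenvalue of $A_{22}+A_{22}^T$, and so can be computed. ∎

**4.2. Proof of Theorem 2.** We use a generator with a distinguished infinite run, whose output is $w$. The generator is of one of two kinds:

(i) it is deterministic, and all its output vectors vanish;

(ii) it has no counters and two instructions, with outputs $0$ and $1$.

In both cases, the run in Lemma 6 agrees with the distinguished run in its first $N-1$ steps. In case (ii), this is because a first difference at step $j$ forces $|\rho_N|\ge\frac234^{-j}$.

The slow state is $x=(r,P^0,P^1,\xi)$. The derivatives of $r,P^0,P^1$ are controls, in a box large enough for the ideal schedule. The remaining equations are scalar:

$$\dot\xi=y,\qquad\epsilon\dot y=-y+u_y,\qquad|u_y|\le2 .$$

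Initially $r=5/8$, $P^0=P_0$, $P^1=P_1$ and $\xi=y=0$. In case (i) these values are rational. We let $z=(x,y,\dot r,\dot P^0,\dot P^1)$ and impose (R1), (R2) and

(S1) $\dot r=-1$ and $y\in\{-1,0,1\}$;

(S2) for each register, if $\alpha<r<\beta$ and $|r-\frac74\alpha|<\lambda/16$, then $y=\pm1$ and $|\xi|\le\theta$.

We take $\ell$ from Proposition 5 with $h=0$ and $K=1$. Then $V(\epsilon)$ is comparable to the infimum of $\int_0^1d^2\,dt$. Call step $n\ge1$ *active* if $b_{i_n}=1$.

PROPOSITION 7. *We have $\bar V=0$, and for $\epsilon\le1/4$ and every $n$,*

$$0\le V(\epsilon)\le C\,\frac{4^{-n}}{\theta_n}\,(\epsilon+\theta_n^3). \tag{12}$$

*For every sufficiently large active $n$,*

$$V(\epsilon)\ge c\,\frac{4^{-n}}{\theta_n}\,\min(\epsilon,\theta_n^3). \tag{13}$$

*If only finitely many steps are active, then $V(\epsilon)=O(\epsilon)$.*

*Proof.* Take $r=5/8-t$ and the ideal schedule. The premise of (S2) then holds exactly in the *windows* $|r-\frac74\alpha_j|<4^{-j}/16$ with $j$ active. Window $j$ lies in the range $\frac32\alpha_j<r<2\alpha_j$, where no premise of (R2) holds.

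Outside the windows put $y=\xi=0$. Divide window $j$ into $2\lceil4^{-j}/\theta_j\rceil$ equal parts, and let $y$ be alternately $1$ and $-1$ on them. Then $|\xi|\le\theta_j$, and $\xi$ returns to zero at the end of the window. This is a trajectory of $\bar{\mathbf P}$ with $d=0$. Since $\ell\ge0$, we have $\bar V=0$.

To prove (12), we modify the windows $j>n$. If $4^{-j}\ge\theta_n$, we use $\theta_n$ in place of $\theta_j$ when dividing the window. Then $d\le\theta_n$, because replacing $\xi$ by $0$ gives a point of $Z$. If $4^{-j}<\theta_n$, we put $y=\xi=0$. Again $d\le\theta_n$, because replacing $\lambda$ by $0$ in the register holding $P_j$ gives a point of $Z$. Hence $\int d^2\le C4^{-n}\theta_n^2$. The ratio $4^{-j}/\theta_j$ grows geometrically, so $y$ has at most $C4^{-n}/\theta_n$ jumps.

Now extend $y$ by zero and replace it by its mean over $[t-\epsilon,t+\epsilon]$. The new function vanishes at $0$ and satisfies $|y+\epsilon\dot y|\le2$, so it is admissible in $\mathbf P$. Neither $y$ nor $\xi$ changes at times further than $\epsilon$ from a jump. Each jump therefore adds $O(\epsilon)$ to the cost, which proves (12). If only finitely many steps are active, we apply the same averaging to the unmodified trajectory and obtain $V(\epsilon)=O(\epsilon)$.

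For (13), consider any trajectory and put $E=\int_0^1d^2$. We may assume $E\le c_04^{-n}\theta_n^2$ with $c_0$ small. Apply Lemma 6 with $\delta=\sqrt E$, $r_*=5/8-t$ and $N=n+1$, which is allowed because $\theta_n\le4^{-n}$.

Let $I'$ be the interval on which $|r_*-\frac74\alpha_n|\le4^{-n}/32$. There, register $n\bmod2$ is within $C\sqrt{c_0}\,\theta_n$ of $P_n$. So $\theta\le2\theta_n$, and the margin of (S2) is at least $4^{-n}/64$. By (4), on $I'$,

$$d\ge c\theta_n\quad\text{whenever}\quad|y|<2/3\ \text{ or }\ |\xi|\ge3\theta_n. \tag{14}$$

For large $n$, $I'$ contains at least $c4^{-n}/\theta_n$ disjoint intervals of length $36\theta_n$. On each of them, one of the following occurs.

1. The function $|y|$ crosses $[1/3,2/3]$. Since $|\dot y|\le4/\epsilon$, it spends time at least $\epsilon/12$ in that range, where $d\ge1/3$ by (S1).
2. We have $|y|<2/3$ throughout, and (14) applies on the whole interval.
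3. We have $|y|>1/3$ throughout. Then $\xi$ is monotone with speed at least $1/3$, and (14) applies on at least half of the interval.

Each interval contributes at least $c\min(\epsilon,\theta_n^3)$ to $E$. ∎

If every step is active, Proposition 7 gives

$$V(\epsilon)-\bar V\asymp4^{-n}\epsilon^{2/3},\qquad\text{where }\theta_{n+1}^3<\epsilon\le\theta_n^3. \tag{15}$$

**4.2.1. Proof of Theorem 2 part (a).** Use a generator of kind (ii), with both bits equal to $1$ and rational multipliers

$$0<\mu_-\le4^{-1/(3\gamma_--2)},\qquad4^{-1/(3\gamma_+-2)}\le\mu_+<1/4 .$$

The choice of the distinguished run affects only the initial state, which stays in a fixed bounded set.

Normalise $\varphi(1)=1$ and put $\psi(\theta)=\theta^{-2}\varphi(\theta^3)$. The hypotheses show that $\psi$ increases continuously from $0$ to $1$. They also show that the numbers $\Theta_n$ defined by $\psi(\Theta_n)=4^{-n}$ satisfy $\mu_-\le\Theta_{n+1}/\Theta_n\le\mu_+$.

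At step $n+1$ choose $\mu_-$ if $\theta_n\ge\Theta_n$, and $\mu_+$ otherwise. By induction, $\theta_n/\Theta_n$ lies between $\mu_-/\mu_+$ and $\mu_+/\mu_-$. Thus $4^{-n}\asymp\psi(\epsilon^{1/3})$ in (15), and so $V(\epsilon)-\bar V\asymp\varphi(\epsilon)$. ∎

**4.2.2. Proof of Theorem 2 part (b).** Suppose that the error is $\epsilon^{\gamma+o(1)}$. By Remark 2 we can compute positive rationals $v_k$ within $4^{-k}$ of $|V(2^{-k})-\bar V|$. Then $-k^{-1}\log_2v_k\to\gamma$, so $\gamma$ is limit computable.

Conversely, let $\gamma$ be limit computable. Choose rationals $0<\mu_-<4^{-1/(3\gamma-2)}<\mu_+<1/4$, and define $f\in(0,1)$ by $\mu_-^f\mu_+^{1-f}=4^{-1/(3\gamma-2)}$. Then $f=\lim j_k/l_k$ for computable sequences of integers $0<j_k<l_k$.

We build a generator of kind (i) with every step active. In stage $k$ it repeats a block of $j_k$ multipliers $\mu_-$ followed by $l_k-j_k$ multipliers $\mu_+$. It measures each length by moving units between two counters. Meanwhile it computes the next pair on a second set of counters. It passes to stage $k+1$ at the end of a block, once that computation has finished and a further $(k+1)l_{k+1}$ steps or more have elapsed.

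The block containing step $n$ has length $o(n)$, so the frequency of $\mu_-$ tends to $f$. Hence $\theta_n^{1/n}\to4^{-1/(3\gamma-2)}$, and (15) gives the error $\epsilon^{\gamma+o(1)}$. ∎

**4.3. Proof of Theorem 3.** The least constant in (2) is the supremum of $|V(\epsilon)-\bar V|/\epsilon$ over rational $\epsilon\in(0,1]$. It is therefore lower semicomputable by Remark 2. The value $C=0$ is attained by $\ell=g=0$.

For the converse, we build a fast system that can collect a prescribed total reward in many small instalments, but cannot profitably collect more.

**4.3.1. The generator.** Let $Q=4^5$, and let $\mathbf e_0,\dots,\mathbf e_{Q-1}$ be the unit vectors of $\mathbb R^Q$. For a sequence $\omega$ of base $Q$ digits, put

$$\Phi(\omega)=\sum_{j\ge1}4^{-j}\mathbf e_{\omega_j},\qquad S(\Phi(\omega))=\sum_{j\ge1}\omega_jQ^{-j},$$

and let $\mathcal C$ be the image of $\Phi$. If two sequences first differ at position $n$, their images are at distance at least $\frac234^{-n}$, and their values of $S$ differ by at most $Q^{1-n}$. So $S$ is well defined on $\mathcal C$, and

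$$|S(X)-S(X')|\le C|X-X'|^5\qquad(X,X'\in\mathcal C). \tag{16}$$

We say that a generator has *budget* $\Omega\in[0,1]$ if each of its outputs is a triple $(X,X',\tau)$, with $X,X'\in\mathcal C$, of one of the following two forms:

- $\tau=0$ and $S(X')=S(X)$;
- $\tau=4^{-n}-4^{-2n}$ and $S(X')=S(X)+Q^{-n}\le\Omega$, for some $n\ge1$.

With $\Psi=\min(S,\Omega)$, every output then satisfies

$$(\tau+\tau^2)^5\le\Psi(X')-\Psi(X). \tag{17}$$

LEMMA 8. *For each lower semicomputable $\Omega\in(0,1)$ there is a generator with budget $\Omega$ and the following properties. It has the output $(X,X,0)$ for every $X\in\mathcal C$. If $\Omega'<\Omega$, $n$ is large enough and $0\le j\le\Omega'Q^n-1$, it has the output $(X,X',4^{-n}-4^{-2n})$, where $X$ and $X'$ encode the terminating expansions of $jQ^{-n}$ and $(j+1)Q^{-n}$.*

*Proof.* Let $\mathcal L$ be the set of words $a_1\dots a_k$ with $\sum_ja_jQ^{-j}+Q^{-k}<\Omega$. This set is computably enumerable.

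At step $j$ the generator emits $(\mathbf e_{\omega_j},\mathbf e_{\omega'_j},0)$, except as described below. The pairs $(\omega_j,\omega_j')$ follow a fixed pattern. They begin with arbitrary equal pairs $(a,a)$. There may then be one pair $(a,a+1)$, after which all pairs are $(Q-1,0)$.

In parallel, the generator records the ten bits of each $\omega'_j$ in ten counters, using updates $\nu\mapsto2\nu+\text{bit}$ from the initial value $1$. At any step it may stop recording and start a counter machine that halts exactly when the recorded word is in $\mathcal L$.

At any step $n$ after the machine has halted, and at which the emitted pair is unequal, the generator may emit $+1$ in the last coordinate. If it does, all later pairs are $(0,0)$, and it emits $-1$ in the last coordinate at step $2n$, which it locates with one more counter. The bits $b_i$ and multipliers $\mu_i$ play no role.

Every finite run can be extended. If $+1$ is never emitted, the output has the first form. Otherwise $S(X')=S(X)+Q^{-n}$, and $S(X')<\Omega$ because $\omega'$ has a prefix in $\mathcal L$. For the last claim, fix $k$ with $\Omega'+Q^{-k}<\Omega$, and take $n$ so large that the machine has time to accept each of the finitely many words of length $k$ in $\mathcal L$. ∎

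**4.3.2. The control problem.** The state is $y=(q,X,X',\tau,h,P^0,P^1)$, where $q\in\mathbb R^2$ serves as a clock, and the dynamics are $\epsilon\dot y=-y+u$. We pass to fast time, so that $\dot y=-y+u$, and put $z=(y,\dot y)$. Then $V(\epsilon)=\epsilon W(1/\epsilon)$, where $W(T)$ is the infimum of $\int_0^T\ell$. Initially $q=(0,1)$ and $X=X'=\mathbf e_0/3$, and all other coordinates vanish. Set

$$r=-q_1,\qquad G=\max\big(0,\min(\tau-|q_2|,\ q_1-\tfrac12)\big).$$

The rules are as follows.

(F1) $\dot q=(-q_2,q_1)$ and $q_1\ge-1$. Either $q=0$, or $q$ is outside the open quadrilateral with vertices $(-1,0)$, $(0,\pm\frac12)$, $(\frac12,0)$.

(F2) If $q_1>-\frac12$ or $q_2<\frac12$, then $\dot X'=0$ and $\dot\tau=0$.

(F3) If $q_1<\frac12$ or $q_2<\frac12$, then $\dot X=0$.

(F4) If $q_2>0$ and $|q_1|<\frac12$, then $X=X'$.

(F5) Rules (R1) and (R2) hold with the further premise $q_2<0$. If $q_2<0$ and $\frac12<r<\frac34$, then $P^0=P_0(X,X',\tau)$.

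(F6) $0\le\tau\le\frac14$, $\ 0\le h\le G$ and $\dot h\le G$.

An *ideal round* has $q=(\cos t,\sin t)$ for $\pi/2\le t\le5\pi/2$. It starts with $X=X'$ and with $h$ and the registers at zero, and it uses an output whose first component is $X$.

1. During $[2\pi/3,5\pi/6]$, the variables $X'$ and $\tau$ move to the other two components of the output, and the registers move to $P_0$ and $P_1$.
2. During $[\pi,3\pi/2]$, the registers follow the ideal schedule. Afterwards they stay at zero.
3. We put $h=\min(H,G)$, where $H$ is the primitive of $G$ from the start of the round. Thus $h$ vanishes except near $t=2\pi$.
4. During $[2\pi+\pi/6,2\pi+\pi/3]$, the variable $X$ moves to $X'$.

All the rules are obeyed. In particular $\dot h\le G$, because $G<H$ only after $G$ has begun to decrease. We choose the box for $u$ large enough to contain the initial state and to permit all ideal rounds.

Whenever $h>0$ in an ideal round, $z$ lies in the polytope $Z_0\subset Z$ defined within $\mathcal B$ by

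$$\tfrac34\le q_1\le1,\quad \dot q=(-q_2,q_1),\quad 0\le\tau\le\tfrac14,\quad 0\le h\le\tau-|q_2|,\quad\dot h\le\tau-|q_2|,$$

together with the vanishing of the registers and of all remaining derivatives.

The primitive $H_a$ of the tent function $(a-|t|)_+$, with $H_a(-a)=0$, satisfies

$$\int_{-a}^aH_a=a^3,\qquad\int_{-a}^aH_a^2=\kappa a^5,\qquad\kappa=\tfrac{23}{30}. \tag{18}$$

In an ideal round, $G=(\tau-|\sin t|)_+$ near $2\pi$. On the support of $G$ we have $h=H$, except for a time $O(\tau^2)$. Hence an ideal round has

$$\int h^2=\kappa\tau^5(1+O(\tau)). \tag{19}$$

**4.3.3. The lower bound.**

PROPOSITION 9. *If the generator has budget $\Omega$, then for every trajectory from the initial state and every $T>0$,*

$$\int_0^Th^2\,dt\le\kappa\Omega+C\int_0^Td^2\,dt. \tag{20}$$

*The constant $C$ can be computed from the generator, without knowing $\Omega$.*

*Proof. Step 1: the clock.* The unconditional rules give

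$$|\dot q-(-q_2,q_1)|\le2d,\qquad-d\le h\le G+Cd,\qquad\dot h\le G+Cd. \tag{21}$$

Let $I$ be an interval of length at most $4\pi$ with $E=\int_Id^2\le1$. On $I$, the clock stays within $C\sqrt E$ of the uniform rotation with the same initial value. Let $R$ be the radius of that rotation.

If $I$ has length at least $1$, each of its points is within $E^{1/3}$ of a time at which $d\le E^{1/3}$, when $E>0$. So $q$ is always within $CE^{1/3}$ of the set permitted by (F1), and by continuity this also holds when $E=0$. If the rotation passes through $(-R,0)$ during $I$, it follows that

$$\min(R,|R-1|)\le CE^{1/3}. \tag{22}$$

*Step 2: division into rounds.* Fix a small $E_0>0$. Cut $[0,T]$ into consecutive *stretches*, such that $\int d^2=E_0$ on each stretch except the last, where $\int d^2\le E_0$. We shall prove (20) when there is one stretch. We shall also prove that

$$\int h^2\le C+C\int d^2 \tag{23}$$

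on an arbitrary stretch. If there are $k\ge2$ stretches, then $\int_0^Td^2\ge kE_0/2$, so summing (23) gives (20) in that case too.

Inequality (23) is trivial on a stretch shorter than $4\pi$. On a longer one, (22) and continuity show that $\|q\|$ is either close to $0$ throughout or close to $1$ throughout. In the first case $G=0$, so $|h|\le Cd$ by (21), and (23) follows. On the first stretch, whatever its length, $\|q\|$ is close to $1$.

Suppose then that $\|q\|$ is close to $1$. Let $t_0$ be the first time in the stretch with $q_1=0<q_2$, and let $t_{k+1}$ be the first such time after $t_k+1$. The part before $t_0$ has length at most $3\pi$, and it is empty on the first stretch. Each *round* $[t_k,t_{k+1}]$ has length close to $2\pi$, except that the last one is cut off by the end of the stretch. If the last round is shorter than $\pi$, then $G=0$ on it, and it contributes at most $C\int d^2$ to $\int h^2$. We set it aside in that case.

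*Step 3: each round determines an output.* Let $E_k$ be the integral of $d^2$ over round $k$, and put $\delta=E_k^{1/2}$ and $\eta=\eta_k=E_k^{1/3}$. Shift time so that the round starts at $\pi/2$. By Step 1,

$$q=R(\cos t,\sin t)+O(\delta),\qquad|R-1|\le C\eta .$$

Put $r_*=-R\cos t$. Choose $t_*\in(\pi,3\pi/2)$ with $0.6\le r_*(t_*)\le0.65$ and $d(t_*)\le C\delta$, and let $w=(X,X',\tau)(t_*)$. By (F5) and (5), $|P^0(t_*)-P_0(w)|\le C\delta$. Lemma 6 gives an output $(X_k,X_k',\tau_k)$ within $C\delta^{2/3}=C\eta$ of $w$.

Rule (F3) has a fixed positive margin from the start of the round until $t_*$, and (F2) has one from $t_*$ until the end. By (5), $X$ moves by $O(\delta)$ in the first period, and $X'$ and $\tau$ move by $O(\delta)$ in the second. During the first tenth of a time unit, (F2), (F3) and (F4) all have fixed positive margins, so $|X-X'|\le C\delta$ at the start of the round. For consecutive rounds we conclude that

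$$|X_{k+1}-X_k'|\le C(\eta_k+\eta_{k+1}). \tag{24}$$

*Step 4: the reward in one round.* Where $G>0$, we have $|t-2\pi|<\pi/2$ and $G\le\tau_k+C\eta-|\sin t|$. Since $\arcsin v\le v+v^3$ on $[0,1]$, it follows that

$$G\le(a-|t-2\pi|)_+,\qquad a=\tau_k+\tau_k^3+C\eta<\tfrac12 .$$

Outside $J=[2\pi-a,2\pi+a]$, (21) gives $|h|\le Cd$. If the round reaches $J$, then $|h|\le C\delta$ at some time in the unit interval preceding $J$. Integrating (21) from that time gives $-d\le h\le H_a(t-2\pi)+C\delta$ on $J$. By (18) and Young's inequality, the integral of $h^2$ over the round is at most

$$\begin{aligned}\kappa a^5+Ca^3\delta+CE_k&\le\kappa(\tau_k+\tau_k^3)^5+C\big(\tau_k^4\eta+\tau_k^3\eta^{3/2}+\eta^3\big)\\&\le\kappa(\tau_k+\tau_k^3)^5+\kappa\tau_k^6+C\eta^3\\&\le\kappa(\tau_k+\tau_k^2)^5+CE_k .\end{aligned}$$

The last line uses $(\tau+\tau^2)^5-(\tau+\tau^3)^5\ge5\tau^6(1-\tau)\ge\tau^6$ for $0\le\tau\le1/4$.

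*Step 5: summation.* By (17), round $k$ contributes at most $\kappa(\Psi(X_k')-\Psi(X_k))+CE_k$. Since $0\le\Psi\le\Omega$, (16) and (24) give

$$\sum_k\big(\Psi(X_k')-\Psi(X_k)\big)\le\Omega+C\sum_k\eta_k^5\le\Omega+C\sum_kE_k .$$

This proves (20) for a single stretch. Adding the bounded part before $t_0$ proves (23).

All the constants, including those of Lemma 6, arise by explicit operations from the box, the finite list of rules and the constant in (16). They can therefore be computed from the generator. ∎

**4.3.4. Completion of the proof.** Take $\ell$ from Proposition 5, with $K$ at least twice the constant in (20). Then $W(T)\ge-2\kappa\Omega$ for all $T$.

In $\bar{\mathbf P}$ we have $z=(y,0)$. If $d(z)\le1/2$, a nearest point of $Z$ has $|q|=|\dot q|\le1/2$, and hence has $G=h=0$. Thus $|h|\le Cd$ at all points $(y,0)$, and we enlarge $K$ so that $\ell\ge0$ there. Since $0\in Z$, it follows that $\bar V=0$. This argument does not use the budget.

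Now take the generator of Lemma 8. Ideal rounds with output $(X,X,0)$ cost nothing, so $W(T)\le0$. Given $0<\Omega'<\Omega$ and large $n$, perform $\lfloor\Omega'Q^n\rfloor$ ideal rounds that each raise $S$ by $Q^{-n}$, and continue with rounds of zero cost. By (19) and Proposition 5, the total cost is $-2\kappa\Omega'+o(1)$ as $n\to\infty$. Therefore

$$-2\kappa\Omega\le W(T)\le0,\qquad\lim_{T\to\infty}W(T)=-2\kappa\Omega .$$

So (3) holds with $C=2\kappa\Omega$, and this is also the least constant in (2). Multiplying $\ell$ by a positive integer gives every positive lower semicomputable $C$. ∎

**4.4. Proof of Theorem 4.** (a) Given a counter machine, form a generator that emits the digit pairs $(0,0)$ while running it. If the machine halts, the generator emits $+1$ in the last coordinate at the next step $n$, and $-1$ at step $2n$. Construct the problem of Section 4.3. This is effective because $K$ can be computed from the generator, and $\bar V=0$ whether or not the machine halts.

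If the machine never halts, the generator has budget $0$, and $V(\epsilon)=0$ for all $\epsilon$. If it halts, the output has $X=X'$ and $\tau>0$. The corresponding ideal round has negative cost and can be repeated indefinitely, so $\limsup_{\epsilon\to0}V(\epsilon)<0$. Thus (1) holds exactly when the machine does not halt.

(b) By Remark 2, the failure of (2) for a given rational $C$ can be detected in finite time. Hence the existence of a valid $C$ is a $\Sigma^0_2$ property.

For hardness, recall that it is $\Sigma_2^0$-complete to decide whether a computably enumerable set is finite [17]. Use the problem of Section 4.2 with a generator of kind (i) that enumerates the given set, has all multipliers equal to $1/8$, and has one active step for each new element. By (12), property (1) always holds. If the set is finite, (2) holds by Proposition 7. If it is infinite, (13) gives $V(\epsilon)/\epsilon\ge c2^n$ at $\epsilon=8^{-3n}$ for infinitely many $n$, so (2) fails.

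(c) Suppose that such an algorithm exists. Then (2) holds exactly when the algorithm halts and the constant it returns is valid. Both conditions can be decided with an oracle for the halting problem, which contradicts (b). ∎

## 5. Cost construction.

*Proof of Proposition 5.* Write $Z=Z_0\cup\dots\cup Z_N$, with non-empty polytopes $Z_j=\{z:F_jz\le f_j\}$. Choose an integer $M$ that bounds $|h|$ and all $|F_jz-f_j|$ on $\mathcal B$. The additional controls are $\sigma_1,\dots,\sigma_N\in[0,1]$, a scalar $\zeta\in[0,2M]$, and slack vectors $v_j$ with entries in $[0,2M]$. Put $\sigma_0=1$, $\sigma_{N+1}=0$, $\Sigma=\sum_{j=1}^N\sigma_j$ and

$$\chi_j=1-\sigma_j+\sigma_{j+1},\qquad R_j=F_jz-f_j+v_j-M\chi_j\mathbf 1\qquad(0\le j\le N).$$

For positive integers $L$ and $K'$, define

$$\ell=L^2\sum_{j=1}^N(2j-1)\sigma_j-(L\Sigma-\zeta)^2+2(\zeta-h)^2+K'\sum_{j=0}^N\|R_j\|^2 .$$

This is a convex quadratic minus one square, so its Hessian has at most one negative eigenvalue. Expanding gives

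$$\ell=L^2\Gamma+2L\zeta\Sigma+(\zeta-2h)^2-2h^2+K'\sum_j\|R_j\|^2, \tag{25}$$

where

$$\Gamma=\sum_{j=1}^N\sigma_j(1-\sigma_j)+2\sum_{1\le i<j\le N}\sigma_j(1-\sigma_i)\ge0 .$$

There is an index $j\in\{0,\dots,N\}$ with $\sigma_j\ge\frac12>\sigma_{j+1}$. For this index, $0\le\chi_j\le\min(1,2\Gamma)$, so $\chi_j^2\le2\Gamma$.

Hoffman's theorem [9] provides a constant $C_H$ such that $\operatorname{dist}(z,Z_j)\le C_H|(F_jz-f_j)_+|$ for all $z$ and $j$. An integer with this property can be found by search, since the inequality is a decidable statement of linear real arithmetic. Because $v_j\ge0$, we obtain

$$d(z)^2\le C_H^2\big(\|R_j\|+M\chi_j\big)^2\le2C_H^2\|R_j\|^2+4C_H^2M^2\Gamma .$$

Part (a) follows from (25) when $K'\ge2C_H^2K$ and $L^2\ge4C_H^2M^2K$.

For (b) and (c), let $j$ be the least index of a polytope nearest to $z$. Set $\sigma_i=1$ for $i\le j$ and $\sigma_i=0$ for $i>j$. Then $\Gamma=0$, $\chi_j=0$, and $\chi_i=1$ for $i\ne j$. The slacks can be chosen so that $R_i=0$ for $i\neq j$ and $R_j=(F_jz-f_j)_+=O(d(z))$.

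If $h=0$, the choice $\zeta=0$ gives (b). If $z\in Z_0$ and $h\ge0$, then $j=0$ and $\Sigma=0$, and the choice $\zeta=2h$ gives (c). ∎

## 6. Examples.

**6.1. Example 1.** In Section 4.2, take the generator with a single instruction, with output $0$, bit $1$ and multiplier $1/5$. By (15), the resulting rational problem has the irrational order of convergence

$$V(\epsilon)-\bar V\asymp\epsilon^\gamma,\qquad\gamma=\frac23+\frac{\log4}{3\log5}\approx0.954 .$$

With a real initial state, the error need not have an order at all. To see this, apply Theorem 2(a) to a function whose logarithmic slope alternates between $0.7$ and $0.9$ on rapidly lengthening ranges of $\log\epsilon$.

**6.2. Example 2.** Let $C=\sum4^{-k}$, summed over those $k\ge1$ for which the $k$th Turing machine halts. This number is lower semicomputable, and its digits solve the halting problem. Theorem 3 gives a single rational problem for which $\bar V=0$ and every $V(\epsilon)$ with rational $\epsilon$ is computable, while the derivative $V'(0^+)=-C$ exists and is not computable.

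## 7. Conclusion.

For convex linear-quadratic SPOC problems with constant coefficients and box constraints, a first order error bound can always be computed. One negative eigenvalue removes this possibility. The validity of the reduction and the existence of a first order bound become undecidable. Moreover, the orders in $(2/3,1)$ and the best constants are restricted only by the fact that each individual value can be computed.

Our problems have many variables and are not convex in the control. We have not settled whether the same phenomena occur when the control weight is positive definite and only the state weight is indefinite, and we have not classified the orders outside $(2/3,1)$.
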